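# A Tight Bound For Compressing Locally Private Reports When Users Do Not Know How Many They Are

Claude

*Autonomous unpublished manuscript*

## Abstract

We study frequency estimation under $\epsilon$-local differential privacy, $\epsilon\le1$, when all $n$ users run the same non-interactive randomizer and know only $\epsilon$ and the universe size $d$. A server that keeps every report can attain the optimal error in this model. We determine what is lost when it keeps less. If a frequency oracle must fit in $n^{3/4}$ bits, then for some $n$ between $\mathrm{polylog}\,d$ and $d$ its per-query error is $\Omega(\sqrt{\log\log d})$ times the optimum. The same holds for heavy hitters when the reports are compressed in $\log^2d$ separate batches. These bounds hold even if the users share a random seed, and we match them with an efficient mechanism that uses no seed. They follow from a characterization of the errors that can be achieved simultaneously for different values of $n$.

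## 1 Introduction

Telemetry systems such as RAPPOR [10] estimate the popularity of items from reports that are randomized on the users' devices. A randomizer $Q$ is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $\Pr[Q(v)=y]\le e^\epsilon\Pr[Q(v')=y]$ for all items $v,v'$ and reports $y$. Throughout, $0<\epsilon\le1$, the universe has $d=2^L$ items with $L\ge4$, and $\log$ is to base 2.

Each of $n$ users holds an item, and $f(v)$ is the fraction who hold $v$. We consider two tasks.

a) A *frequency oracle* has error $\alpha$ if, for every input and every query $v$, its answer satisfies $|\hat f(v)-f(v)|\le\alpha$ with probability at least $0.9$.

b) A *heavy hitters* algorithm lists items with estimates, and unlisted items are estimated as zero. It has error $\alpha$ if, for every input, $\max_v|\hat f(v)-f(v)|\le\alpha$ with probability at least $0.9$.

We define the *loss* $\lambda$ of an algorithm by
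$$\alpha=\frac1\epsilon\sqrt{\frac{\lambda}{n}}\quad\text{for frequency oracles},\qquad \alpha=\frac1\epsilon\sqrt{\frac{\lambda\log d}{n}}\quad\text{for heavy hitters}.$$
Optimal error corresponds to constant loss [6, 8].

Bassily, Nissim, Stemmer and Thakurta [5] showed that a server needs only $\tilde O(\sqrt n)$ memory for these tasks. Constant loss with this memory is attained for heavy hitters in [5, 8], and for both tasks by Wu and Wirth [14]. All of these algorithms broadcast random hash functions whose range is tuned to $n$.

The All-or-Nothing (AoN) paper [3] argues that such coordination is hard to deploy. It calls an algorithm *distributed* if the users share no random bits and know nothing but $\epsilon$ and $d$. It gives a distributed frequency oracle of constant loss, and states a heavy hitters bound with loss $O(\log n)$. Acharya and Sun [2] also obtain optimal error without shared randomness, and prove that this requires long messages. Feldman, Nelson, Nguyen and Talwar [11] give a mechanism with near-optimal variance and fast decoding.

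The oracles of [2, 3, 11] keep either a table of about $d$ counters or all the reports. The reports take $\Theta(n\log d)$ bits, as much as the raw data. This suggests the following question.

*"How accurate can a distributed algorithm be if the server keeps only a small summary of the reports?"*

**Definition 1.** *A* client *is an $\epsilon$-LDP randomizer with finitely many outputs. Every user runs the same client once, whatever the value of $n$. A* seeded *client may also depend on a finite random string that is common to all users and the server and independent of the input. It must be $\epsilon$-LDP for every value of that string.*

*A* $k$-batch server with $M$ bits *splits the users into $k$ fixed batches of size at most $\lceil n/k\rceil$. It maps the reports of each batch separately to a string of fixed length, and computes its answers from these strings, whose total length is at most $M$. The server knows $n$, and neither the seed nor its own random bits count towards $M$.*

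Users do not know their own index, so algorithms that hand each user a personal seed are outside this model. We measure the size of the summaries, and not the working memory used to build them.

### Our results.

Call $j(n)=\lceil\log\log n\rceil$ the *scale* of $n$. Our main result says that, when summaries are small, no client does better than guessing the scale at random.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every client, seeded or not, there is a probability vector $(p_j)_{j\ge1}$ with $p_j\ge1/(4j^2)$ such that the following hold whenever $(2/\epsilon)^C\le n\le d$, $K\ge2$ and $M\le(n\log n)/K$.*

*1) Every frequency oracle with $M$ bits, even with a single batch, has loss at least $c\min\{1/p_{j(n)},\ \log K\}$.*

*2) If $L^2\le k\le n/L$, every $k$-batch heavy hitters algorithm with $M$ bits has loss at least $c\min\{1/p_{j(n)},\ K\}$.*

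Conversely, every guess can be realized efficiently and without a seed.

**Theorem 2.** *Let $1/\gamma\ge10$ be a fixed integer and let $(p_j)$ be a probability vector. There is an unseeded client that sends $O(L)$ bits and has the following property. For all $L\le n\le d$ and $k\le L^{1/\gamma}$, a $k$-batch server builds summaries of $n^{1/2+2\gamma}L^{O(1/\gamma)}$ bits in time polynomial in $n$ and $L$. From these summaries: 1) it answers frequency queries in time $L^{O(1/\gamma)}$ with loss $O(1/p_{j(n)})$; 2) it finds heavy hitters in polynomial time with loss $O(1/p_{j(n)})$. The hidden constants may depend on $\gamma$.*

Thus, where both theorems apply with a budget such as $n^{3/4}$ bits, losses $\lambda_j$ at the different scales are simultaneously achievable up to constants exactly when $\sum_j1/\lambda_j=O(1)$.

In the following corollaries $\epsilon$ is fixed and $d\to\infty$. The number of users ranges over $L^{C'}\le n\le d$, where $C'$ is a large absolute constant.

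**Corollary 1.** *Allow the server $n^{3/4}$ bits. For frequency oracles, and for $L^2$-batch heavy hitters, the best possible worst-case loss over $n$ is $\Theta(\log\log d)$. As a function of $n$, loss $O((\log\log n)^{1+\eta})$ is achievable for every $\eta>0$, and loss $O(\log\log n)$ is not.*

**Corollary 2.** *Let $4\le F\le\sqrt L$. For frequency oracles with $(n\log d)/F$ bits, the best possible worst-case loss over $n$ is $\Theta(\log F)$.*

Corollary 2 shows that the $n\log d$ storage of AoN cannot be reduced by more than a constant factor if the error is to stay optimal for every $n$. Corollary 1 lowers the heavy hitters loss of [3] from $\log n$ to nearly $\log\log n$, with small summaries.

The results also identify which restriction in [3] is costly. A common seed does not remove the loss. Telling the users $j(n)$ does, by Theorem 2 with $p_{j(n)}=1$. To our knowledge, neither a lower bound for not knowing $n$ nor an unseeded oracle of constant loss and size $n^{1/2+2\gamma}\,\mathrm{polylog}\,d$ has appeared before.

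Part 2 of Theorem 1 needs a restriction such as batching. A server that sees all the reports at once can scan the universe and keep only the final list. We leave open the case of a heavy hitters server that makes one pass and adapts as it goes.

The lower bound studies the spectrum of the operator used in chi-square contraction arguments [1]. That low-rank channels can be fooled is the idea behind [2]. That nearly uncorrelated distributions are hard to learn with few bits is the theme of [9, 12], and the Fisher information of compressed samples is studied in [4]. Our task is to combine these effects for an arbitrary client, so that only a window of the spectrum, determined by $n$, remains useful.

The mechanism uses the expanders of [13] and the wide prefix tree of [14]. The use of expansion to bound the number of badly served queries goes back to [7].

## 2 The Lower Bound

In this section $O(\cdot)$ hides absolute constants that do not depend on $c$, and $o(1)$ refers to $n\to\infty$ with $c$ fixed. The constant $C$ is chosen last, so that $n$ is large and $1/\epsilon\le n^{1/C}$.

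### 2.1 The Guess Made by a Client

Fix the seed. Let $Q_v$ be the distribution of the report on item $v$, and let $\bar Q=\mathbb E_vQ_v$, where $v$ is uniform. Put $g_v=Q_v/\bar Q-1$ on the support of $\bar Q$. Privacy gives $|g_v|\le2\epsilon$.

Give $\mathbb R^d$ the inner product $\langle w,w'\rangle=\mathbb E_v[w_vw'_v]$, and write $g(y)=(g_v(y))_v$. The quadratic form $w\mapsto\mathbb E_{Y\sim\bar Q}\langle w,g(Y)\rangle^2$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ with $\sum_i\sigma_i\le4\epsilon^2$. Define
$$E_j=\frac1{4\epsilon^2}\sum_{i:\ 2^j/32\,<\,\log i\,\le\,4\cdot2^j}\sigma_i .$$
Each index $i$ is counted for at most seven values of $j$, so $\sum_jE_j\le7$. We can therefore choose a probability vector with
$$p_j\ge\frac1{14}\,\mathbb E_{\rm seed}E_j+\frac1{4j^2}.$$

Now fix $n$ and $j=j(n)$. Write $g(y)=g^{\rm hd}(y)+g^{\rm mid}(y)+g^{\rm tl}(y)$ by projecting onto the eigenvectors before, inside and after the window that defines $E_j$. The first projection is a matrix $P$ of rank $R\le n^{1/16}$. Every eigenvalue after the window is at most $4\epsilon^2n^{-4}$.

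### 2.2 Hard Inputs

Suppose an algorithm violates one of the two parts of Theorem 1. Let $\lambda$ be the bound claimed in that part, let $\alpha$ be the error corresponding to loss $\lambda$, and put $\beta=4\alpha$. Then the algorithm has error $\alpha$, and
$$c\le\lambda\le4j^2,\qquad\alpha\ge\sqrt{c/n},\qquad\beta\le n^{-1/4}.\tag{1}$$
For heavy hitters the last inequality uses $L^3\le n$.

We plant an item $v$ with frequency about $\beta$, and conceal its effect on $g^{\rm hd}$ in the random frequencies of some decoy items.

**Lemma 1.** *There is a random variable $\omega$, which includes the seed, that determines a distribution $\nu$ on reports and functions $r_v=t_v+\mu_v$ with the following properties.*

*(a) For every $v$ we have $\mathbb E_\nu t_v=\mathbb E_\nu\mu_v=0$ and $1+\beta r_v\ge1/e$. Both $\mathbb E_\nu t_v^2$ and $\mathbb E_\nu r_v^2$ are $O(\epsilon^2)$.*

*(b) $\mathbb E_\omega\mathbb E_v\mathbb E_\nu\,\mu_v^2=O(\epsilon^2p_j)$.*

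*(c) The vectors $t(y)=(t_v(y))_v$ satisfy $\|t(y)\|\le6\epsilon$, and $\mathbb E_\nu\langle w,t(Y)\rangle^2\le36\epsilon^2n^{-4}\|w\|^2$ for all $w$.*

*(d) Draw $\omega$ and an independent uniform $v$. Then draw $n$ independent reports, from $\nu$ in the* null *experiment and from $(1+\beta r_v)\nu$ in the* planted *experiment. In each case, the law of the seed, $v$ and the reports is within total variation distance $0.01$ of a real run of the client in which the input and $v$ are independent of the seed. With probability $1-o(1)$, that run has $f(v)\le\alpha$ in the null case and $f(v)>3\alpha$ in the planted case.*

*Proof.* Let $D=\lceil n^{1/8}\rceil$. Draw independent uniform items $z_1,\dots,z_D$ and a uniform point $a$ of the box $[0,1/(2D)]^D$. Let $\omega$ consist of the seed, $z$ and $a$. With $u$ the uniform distribution on items, define the distributions
$$\pi_a=\sum_la_l\delta_{z_l}+\Big(1-\sum_la_l\Big)u,\qquad\pi_{a,v}=\pi_a+\beta(\delta_v-u).$$
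Let $\nu$ be the distribution of the report on an item drawn from $\pi_a$. Then $\nu=\varphi\bar Q$, where $\varphi=1+\sum_la_lg_{z_l}$. Privacy gives $1/e\le\varphi\le e$.

Define $b_v\in\mathbb R^D$ by $b_{vl}=dP_{v,z_l}/D$, and put $\Delta_v=g_v^{\rm hd}-\sum_lb_{vl}g_{z_l}$. For each report $y$, the last sum is an average of $D$ independent unbiased estimates of $g^{\rm hd}_v(y)=\sum_xP_{vx}g_x(y)$. Since $\sum_{v,x}P_{vx}^2=R$,
$$\mathbb E_z\Delta_v(y)=0,\qquad\mathbb E_{v,z}\Delta_v(y)^2\le\frac{4\epsilon^2R}D\le4\epsilon^2n^{-1/16},\qquad\mathbb E_{v,z}\sum_l|b_{vl}|\le\sqrt R.\tag{2}$$

Call $v$ *good* if $a-\beta b_v$ lies in the box and
$$\mathbb E_{\bar Q}\big[(g_v^{\rm tl})^2+(g_v^{\rm mid}+\Delta_v)^2\big]\le1000\epsilon^2.\tag{3}$$
The left side has mean at most $8\epsilon^2$, so (3) fails with probability at most $0.008$. For good $v$ set $t_v=g_v^{\rm tl}/\varphi$ and $\mu_v=(g_v^{\rm mid}+\Delta_v)/\varphi$. For other $v$ set both to zero.

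If $v$ is good, the report on an item drawn from $\pi_{a-\beta b_v,v}$ has distribution
$$\Big(\varphi+\beta g_v-\beta\sum_lb_{vl}g_{z_l}\Big)\bar Q=(1+\beta r_v)\nu .$$
Privacy therefore gives $1+\beta r_v\ge1/e$. The rest of (a) follows from (3) and $\mathbb E_{\bar Q}\,g=0$.

By (2), the quantity in (b) is at most $4e\epsilon^2(\mathbb E_{\rm seed}E_j+n^{-1/16})=O(\epsilon^2p_j)$.

For (c), we have $\|t(y)\|\le e\|g(y)\|\le6\epsilon$. If $w'$ is $w$ with the coordinates that are not good set to zero, then
$$\mathbb E_\nu\langle w,t(Y)\rangle^2\le e\,\mathbb E_{\bar Q}\langle w',g^{\rm tl}(Y)\rangle^2\le4e\epsilon^2n^{-4}\|w\|^2 .$$

It remains to prove (d). The null experiment is exactly a run on items drawn independently from $\pi_a$. There $\mathbb Ef(v)=1/d\le1/n=o(\alpha)$, so Markov's inequality applies.

Compare the planted experiment with a run on items drawn independently from $\pi_{a',v}$, where $a'$ is uniform in the box and independent of the seed, $z$ and $v$. In that run $f(v)>3\beta/4$ with probability $1-o(1)$, since $n\beta\to\infty$. Given the seed, $z$ and $v$, we can couple $a$ and $a'$ so that $a'=a-\beta b_v$ except with probability $2D\beta\sum_l|b_{vl}|$. By (1) and (2) this has mean $O(n^{-3/32})$. If the coupling succeeds and (3) holds, the reports have the same distribution in both experiments. ∎

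### 2.3 Compressing the Reports

The next lemma says that $M$ bits retain about as much of $t$ as $M/\log n$ reports do.

**Lemma 2.** *Fix $\omega$. Let $Y_1,\dots,Y_N$ be independent draws from $\nu$, with $N\le n$, and let $S\in\{0,1\}^M$ be a function of them. Then*
$$\mathbb E\,\Big\|\mathbb E\Big[\sum_it(Y_i)\,\Big|\,S\Big]\Big\|^2\le36\epsilon^2\Big(8+\frac{2M}{\log n}\Big).$$

*Proof.* Put $X_i=t(Y_i)/(6\epsilon)$. For each $s$, let $w_s$ be a unit vector in the direction of $\mathbb E[\sum_iX_i\mid S=s]$. By Jensen's inequality it suffices to show that $\mathbb E\langle w_S,\sum_iX_i\rangle^2\le8+2M/\log n$.

Let $J_s=\{i:|\langle w_s,X_i\rangle|>1/n\}$. For fixed $s$, each index lies in $J_s$ independently with probability at most $n^{-2}$, by Lemma 1(c). Hence $\Pr[|J_s|\ge\ell]\le n^{-\ell}$, and
$$\mathbb E|J_S|\le\sum_{\ell\ge1}\min\{1,2^Mn^{-\ell}\}\le\frac M{\log n}+2 .$$
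The indices outside $J_S$ contribute at most 1 to the inner product. Therefore
$$\Big\langle w_S,\sum_iX_i\Big\rangle^2\le2+2\Big\|\sum_{i\in J_S}X_i\Big\|^2\le2+2|J_S|+2\sum_{i\ne i'}|\langle X_i,X_{i'}\rangle|,$$
where the last sum is over all pairs of distinct indices. Each of its terms has mean at most $n^{-2}$, again by Lemma 1(c). ∎

### 2.4 Frequency Oracles

*Proof of Theorem 1, part 1.* Here $n\beta^2\epsilon^2=16\lambda$. Fix $\omega$ and the server's random bits. Let $S$ be the summary, and let $\psi(v,S)$ be the indicator of $\hat f(v)>2\alpha$. For $0\le\theta\le\beta$ put
$$\Lambda=\prod_{i=1}^n(1+\theta r_v(Y_i)),\qquad\Psi(\theta)=\mathbb E_v\mathbb E_\nu[\psi\Lambda].$$
By Lemma 1(d), the average of $\Psi(\beta)-\Psi(0)$ over $\omega$ and the server's bits is at least $0.6$. We obtain a contradiction by bounding $\Psi'$.

Split the users into $B=\lceil C_1(1+\lambda)^2\rceil$ blocks of size at most $2n/B$, where $C_1\ge1$ is a constant. For a block $I$, let $\Lambda_I$ be its factor of $\Lambda$, and let
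$$T_I=\sum_{i\in I}t_v(Y_i),\qquad Z_I=\sum_{i\in I}\frac{r_v(Y_i)}{1+\theta r_v(Y_i)},\qquad W_I=Z_I-\frac{T_I}{\Lambda_I}.$$
Write $\mathbb E_\theta$ for expectation under the density $\Lambda$. Then
$$\Psi'(\theta)=\mathbb E_v\mathbb E_\theta\Big[\psi\sum_IW_I\Big]+\sum_I\mathbb E_v\mathbb E_\nu\Big[\psi\,\frac\Lambda{\Lambda_I}\,T_I\Big].\tag{4}$$

*The first term.* Under $\mathbb E_\theta$ the $W_I$ are independent and have mean zero. Put $N=|I|$, $\xi=1/(1+\theta r_v)\le e$ and $x=\theta^2\mathbb E_\nu[r_v^2\xi]$. From $\xi=1-\theta r_v\xi=1-\theta r_v+\theta^2r_v^2\xi$ we get $\mathbb E_\nu\xi=1+x$ and, by Cauchy–Schwarz, $(\mathbb E_\nu[t_v\xi])^2\le x\,\mathbb E_\nu[t_v^2\xi]$. Expanding the sums gives
$$\mathbb E_\theta Z_I^2=N\,\mathbb E_\nu[r_v^2\xi],\qquad\mathbb E_\theta[Z_IT_I/\Lambda_I]=N\,\mathbb E_\nu[r_vt_v\xi],$$
$$\mathbb E_\theta[T_I^2/\Lambda_I^2]=N\,\mathbb E_\nu[t_v^2\xi](1+x)^{N-1}+N(N-1)(\mathbb E_\nu[t_v\xi])^2(1+x)^{N-2}.$$
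Since $Nx=O(\lambda/B)=O(1)$, the last expression is at most $N\,\mathbb E_\nu[t_v^2\xi](1+O(\lambda/B))$. Hence
$$\mathbb E_\theta W_I^2\le N\,\mathbb E_\nu[\mu_v^2\xi]+O(N\epsilon^2\lambda/B).$$
By Cauchy–Schwarz and Lemma 1(b), the first term of (4) has average at most $O\big(\epsilon\sqrt{n(p_j+\lambda/B)}\big)$.

*The second term.* Fix $I$. The vector $w=(\psi\Lambda/\Lambda_I)_v$ is determined by $S$ and the reports outside $I$. It satisfies
$$\mathbb E_\nu\|w\|^2\le\mathbb E_v(1+\theta^2\mathbb E_\nu r_v^2)^n\le e^{O(\lambda)}.$$
The summand for $I$ equals
$$\mathbb E_\nu\Big\langle w,\ \mathbb E_\nu\Big[\sum_{i\in I}t(Y_i)\,\Big|\,S,(Y_i)_{i\notin I}\Big]\Big\rangle .$$
Apply Lemma 2 with the reports outside $I$ fixed, and then Cauchy–Schwarz. The summand is at most $O\big(e^{O(\lambda)}\epsilon\sqrt{1+n/K}\big)$.

Integrating (4) over $[0,\beta]$ and averaging, we obtain
$$0.6\le O\big(\sqrt{\lambda p_j}\big)+O\big(\lambda/\sqrt B\big)+O\Big(B\,e^{O(\lambda)}\sqrt{\lambda/n+\lambda/K}\Big).$$
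Choose $C_1$ so that the middle term is at most $0.1$. Then $B=O(e^\lambda)$. The first term is $O(\sqrt c)$. Since $\lambda\le c\log K$ and $\lambda\le4j^2=o(\log n)$, the last term is $O(\sqrt c)+o(1)$ when $c$ is small. This is a contradiction. ∎

### 2.5 Heavy Hitters

*Proof of Theorem 1, part 2.* Here $n\beta^2\epsilon^2=16\lambda L$. Let $\mathcal L$ be the set of items with estimate above $2\alpha$, replaced by the empty set if it has more than $1/\alpha$ elements. No replacement occurs when all the estimates are accurate.

In the planted experiment, $v\in\mathcal L$ with probability at least $0.8$, by Lemma 1(d). In the null experiment $v$ is independent of $\mathcal L$, so this probability is at most $1/(\alpha d)\le(cd)^{-1/2}$.

Consider the joint law of $\omega$, $v$, the server's bits and the summaries. The Kullback–Leibler divergence of its planted version from its null version is therefore at least
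$$0.8\ln\sqrt{cd}-\ln2\ge L/4 .$$

Given $\omega$, $v$ and the server's bits, the summaries $S_I$ of the batches $I$ are independent. We bound the divergence of each by its chi-square divergence. With $\Lambda_I=\prod_{i\in I}(1+\beta r_v(Y_i))$, this gives
$$L/4\le\sum_I\mathbb E\,\mathbb E_\nu\big(\mathbb E_\nu[\Lambda_I-1\mid S_I]\big)^2,$$
where the outer expectation is over $\omega$, $v$ and the server's bits. Write
$$\Lambda_I-1=\beta\sum_{i\in I}t_v(Y_i)+\beta\sum_{i\in I}\mu_v(Y_i)+U_I,$$
where $U_I$ collects the products of two or more factors. With $N=|I|$ and $x=\beta^2\mathbb E_\nu r_v^2$ we have $Nx=O(\lambda L/k)=o(1)$. Hence
$$\mathbb E_\nu U_I^2=(1+x)^N-1-Nx=O(\lambda^2L^2/k^2).$$
Use Lemma 2 for the first sum and Lemma 1(b) for the second. Adding over the batches,
$$L/4\le O(\lambda L)\Big(\frac kn+\frac1K+p_j+\frac{\lambda L}k\Big).$$
Now $k/n\le1/L$, $L/k\le1/L$ and $\lambda^2\le16j^4=o(L)$. So the right side is $(O(c)+o(1))L$, a contradiction. ∎

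## 3 Guess-and-Sketch (GaS) Mechanism

With fixed hash functions, an input can overload every bucket of a particular item. We choose the hash functions so that, on any input, few items have half of their buckets overloaded. The server stores the estimates of those items explicitly and answers all other queries from a table.

Let $h$ be the least power of two with $h\ge(4L^2)^{1/\gamma}$, and let $q$ be the least power of two with $q\ge2hL^2$. Then $q\le h^{1+\gamma}$.

Identify an item $x$ with the polynomial of degree less than $L$ whose coefficients are its bits. Fix an irreducible $\Phi\in\mathbb F_q[Y]$ of degree $L$, and let $x^{(i)}=x^{h^i}\bmod\Phi$. For a parameter $m\le L$ and $y\in\mathbb F_q$, define
$$\Gamma_y(x)=\big(x^{(0)}(y),\dots,x^{(m-1)}(y)\big)\in\mathbb F_q^m .$$
The next lemma is the argument of Guruswami, Umans and Vadhan [13], included for completeness.

**Lemma 3.** *Let $T\subseteq\mathbb F_q^m$ with $|T|<h^m$. Call $v$* exceptional *if $\Gamma_y(v)\in T$ for at least $q/2$ values of $y$. There are fewer than $h^m$ exceptional items, and they can be listed in time polynomial in $h^m$ and $q$.*

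*Proof.* By linear algebra, some nonzero $m$-variate polynomial $\Pi$ with all individual degrees below $h$ vanishes on $T$. If $v$ is exceptional, the polynomial $\Pi(v^{(0)}(Y),\dots,v^{(m-1)}(Y))$ has at least $q/2$ roots and degree less than $hL^2\le q/2$, so it is zero.

Reducing modulo $\Phi$, we see that $v$ is a root of $\Pi(Z,Z^h,\dots,Z^{h^{m-1}})$ in the field $\mathbb F_q[Y]/\Phi$. This polynomial is nonzero and has degree less than $h^m$. Root finding gives the list. ∎

### 3.1 GaS Client Protocol

We use the standard Hadamard randomizer, as in [5]. For a bit string $\zeta$, the report $\mathcal R(\zeta)$ consists of a uniform string $w$ of the same length and the sign $(-1)^{w\cdot\zeta}$, flipped with probability $1/(1+e^{\epsilon/3})$. If the reported sign is $\sigma$, define
$$X(\zeta')=\frac{e^{\epsilon/3}+1}{e^{\epsilon/3}-1}\,\sigma\,(-1)^{w\cdot\zeta'}.$$
Then $|X(\zeta')|\le7/\epsilon$ and $\mathbb EX(\zeta')=\mathbf 1[\zeta=\zeta']$.

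> **Algorithm 1** GaS Client Protocol
>
> Input: an item $x$.
>
> 1. Draw $j$ from $(p_j)$. If $j>\lceil\log L\rceil$, send nothing.
> 2. Draw $s$ uniformly from $\{1,\dots,1/\gamma\}$. Put $\ell=\lceil s\gamma2^j\rceil$, and let $m$ be least with $h^m>2^{\ell/2}$.
> 3. With probability $1/2$, put $t=0$. Otherwise draw $t$ uniformly from $\{1,\dots,\lceil L/\ell\rceil\}$, and set all bits of $x$ after the first $t\ell$ to zero.
> 4. Draw $y,y'\in\mathbb F_q$ and $z\in\mathbb F_{q^4}$ uniformly and independently.
> 5. Send the label $(j,s,t)$ and three independently randomized parts:
> $$\mathcal R(x),\qquad\big(y,\ \mathcal R(\Gamma_y(x))\big),\qquad\big(y',\ z,\ \mathcal R(\Gamma_{y'}(x),x(z))\big).$$

Here $\ell$ is the user's guess of $\log n$. Since $\ell<2L$, we have $m\le L$ and $m\log q=O(L)$. The item enters the message only through three $(\epsilon/3)$-LDP reports. This proves the following.

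**Lemma 4.** *Algorithm 1 is $\epsilon$-LDP and sends $O(L)$ bits.*

### 3.2 GaS Frequency Oracle

The server takes $j=j(n)$ and the least $s$ with $s\gamma2^j\ge\log n$, and discards the reports with other values of $(j,s)$. Then $\log n\le\ell\le(1+2\gamma)\log n+1$, so
$$h^m>\sqrt n,\qquad q^m\le(h\,2^{\ell/2})^{1+\gamma}\le n^{1/2+2\gamma}L^{O(1/\gamma)}.\tag{5}$$
It runs Algorithm 2 separately for each batch and each value of $t$. We write $X_i^1,X_i^2,X_i^3$ for the estimators obtained from the three parts sent by user $i$.

> **Algorithm 2** GaS Summary and Query
>
> Input: the $N$ reports of one batch that carry one label. If $N=0$, all answers are 0.
>
> 1. Put $\tau=q^2\sqrt N/\epsilon$. For $y\in\mathbb F_q$ and $b\in\mathbb F_q^m$, compute $\hat N(y,b)=q\sum_{i:\,y_i=y}X_i^2(b)$.
> 2. Store $T=\{b:\hat N(y,b)\ge2\tau\text{ for some }y\}$. If $|T|\ge h^m$, stop, and let all answers be 0.
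> 3. Store each exceptional item $v$ together with $\sum_iX_i^1(v)$.
> 4. Store the table $A(y,z,b,b')=\sum_{i:\,y'_i=y,\ z_i=z}X_i^3(b,b')$, where $z,b'\in\mathbb F_{q^4}$.
>
> Query $v$: if $v$ is exceptional, return its stored value. Otherwise let $G=\{y:\Gamma_y(v)\notin T\}$ and return
> $$\frac q{|G|}\sum_{y\in G}\sum_zA\big(y,z,\Gamma_y(v),v(z)\big).$$

The table has $q^{m+9}$ entries, each a fixed multiple of an integer in $[-n,n]$. By (5) and Lemma 3, the size and running times are as stated in Theorem 2.

Fix a label, and let $\rho$ be the probability that a user draws it. Let $f_t(v)$ be the fraction of all users whose item, truncated as this label prescribes, equals $v$. Define $\hat f_t(v)$ by adding the answers of the batches, dividing by $\rho n$ and clipping to $[0,1]$.

**Lemma 5.** *For every $v$ and every $d^{-10}\le\delta\le1/2$, with probability at least $1-\delta$,*
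$$|\hat f_t(v)-f_t(v)|=O\left(\frac1\epsilon\sqrt{\frac{\log(1/\delta)}{\rho n}}\right).$$

*Proof.* We may assume that $\rho n$ exceeds a large multiple of $\log(1/\delta)$, since otherwise the bound is trivial. By Bernstein's inequality, except with probability $\delta/2$, at most $2\rho n$ users draw the label, and $\rho nf_t(v)\pm O(\sqrt{\rho n\log(1/\delta)})$ of them have truncated item $v$. Condition on such a set of users.

In a batch, let $N(y,b)$ count those of these users whose truncated item $x$ has $\Gamma_y(x)=b$. The estimate $\hat N(y,b)$ is unbiased, and is a sum of $N$ independent terms bounded by $7q/\epsilon$. There are $k\le q$ batches. By Hoeffding's inequality, all these estimates are within their respective $\tau$ of the truth, except with probability
$$2q^{L+2}e^{-q^2/98}\le\delta/4 .$$
Condition on second parts for which this happens. Then every batch has $|T|\le qN/\tau\le\sqrt n<h^m$, and every $b\notin T$ has $N(y,b)\le3\tau$ for all $y$.

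The first and third parts are independent of this conditioning. The sum of the batches' answers is now a sum of independent terms, one for each user. Each term is bounded by $14/\epsilon$, because $|G|>q/2$ when $v$ is not exceptional. By Hoeffding's inequality, the sum is within $O(\sqrt{\rho n\log(1/\delta)}/\epsilon)$ of its mean except with probability $\delta/4$.

It remains to bound the bias. A batch in which $v$ is exceptional has none. In any other batch, a user with truncated item $v$ contributes mean 1. A user with truncated item $x\ne v$ contributes mean
$$\Pr_{y\in G}[\Gamma_y(x)=\Gamma_y(v)]\cdot\Pr_z[x(z)=v(z)],$$
and the second factor is at most $L/q^4$. So the bias of the batch is at most $3\tau L/q^4=3L\sqrt N/(q^2\epsilon)$. By Cauchy–Schwarz, the total bias is at most $3L\sqrt{2k\rho n}/(q^2\epsilon)\le\sqrt{\rho n}/\epsilon$. ∎

For $t=0$ we have $f_0=f$ and $\rho=\gamma p_j/2$. Taking $\delta=0.1$ gives an oracle of loss $O(1/p_j)$.

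### 3.3 GaS Heavy Hitters

**Lemma 6.** *The summaries yield heavy hitters with loss $O(1/p_j)$ in polynomial time.*

*Proof.* We search a prefix tree with $H=\lceil L/\ell\rceil\le2L/\log n$ levels, as in [14]. Level $t$ consists of the prefixes of length $\min\{t\ell,L\}$, and its label has probability $\rho=\gamma p_j/(2H)$.

At each level at most $n$ prefixes occur in the data, and each has at most $2^\ell\le n^2$ children. Apply Lemma 5 with $\delta=1/(10Hn^3)$ to this fixed set of children. Since $H\le L\le n$, with probability at least $0.9$ all their estimates have error at most
$$\alpha_0=O\left(\frac1\epsilon\sqrt{\frac{H\log n}{p_jn}}\right)=O\left(\frac1\epsilon\sqrt{\frac L{p_jn}}\right).$$

Starting from the root, query the children of the retained prefixes, and retain those whose estimate exceeds $\alpha_0$. Abort if a level retains more than $n$ prefixes. Output the retained leaves with their estimates.

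On the event above, induction shows that every retained prefix occurs in the data. So only accurate queries are made, and the search does not abort. Every item with frequency above $2\alpha_0$ survives, so the error is at most $2\alpha_0$. ∎

Lemmas 3–6 together prove Theorem 2.

## 4 Proofs of the Corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $K=n^{1/4}$. For large $n$ we have $\log K\ge4j^2\ge1/p_j$. So, for either task, the loss $\lambda_j$ at $n=2^{2^j}$ is at least $c/p_j$. Hence
$$\sum_{\log(C'\log L)\le j\le\log L}\frac1{\lambda_j}\le\frac1c .$$
The sum has $(1-o(1))\log L$ terms, so some $\lambda_j$ is $\Omega(\log L)$. The sum of $1/j$ over the same range is unbounded, which rules out $\lambda_j=O(j)$.

For the upper bounds, use Theorem 2 with $\gamma=1/10$. The summaries have at most $n^{3/4}$ bits when $C'$ is large. Take $(p_j)$ uniform on $\{1,\dots,\lceil\log L\rceil\}$ for the first claim, and $p_j$ proportional to $j^{-1-\eta}$ for the second. ∎

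*Proof of Corollary 2.* At least $\lfloor\frac12\log F\rfloor$ integers $j$ satisfy $L/\sqrt F\le2^j\le L$, so one of them has $p_j=O(1/\log F)$. For $n=2^{2^j}$ we have $nL/F\le(n\log n)/\sqrt F$. Theorem 1 with $K=\sqrt F$ gives loss $\Omega(\log F)$.

For the upper bound, each user tosses a fair coin. On heads the user runs GaS with $\gamma=1/10$ and with $(p_j)$ uniform on the $O(\log F)$ scales $j\le\lceil\log L\rceil$ that satisfy $2^j\ge L/(100F)$. When $\log n\ge L/(100F)$, this gives loss $O(\log F)$ with $n^{3/4}$ bits.

On tails the user draws a uniform $z$ from the field of size $2^{\lceil L/(10F)\rceil}$ and sends $(z,\mathcal R(x(z)))$. When $\log n<L/(100F)$, the server stores these reports verbatim, which takes at most $nL/F$ bits for large $d$. It answers a query $v$ with $\frac2n\sum_iX_i(v(z_i))$, summed over the stored reports. The field has at least $n^{10}$ elements, so the bias is at most $L/n^{10}\le1/n$. The variance is $O(1/(n\epsilon^2))$, so the loss is constant. ∎
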